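\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\rm T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{{\bf E}}
\newcommand{\I}{{\bf I}}
\newcommand{\bo}{{\bf 0}}
\newcommand{\bd}{{\bf d}}
\newcommand{\be}{{\bf e}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bn}{{\bf n}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}

\begin{document}

\title{The arc-search BFGS algorithm can need exponentially many iterations on nonconvex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
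\maketitle

\begin{abstract}
With a Wolfe line search, the robust BFGS algorithm reduces the gradient norm below $\epsilon$ in $O(\epsilon^{-2})$ iterations if the objective function is bounded below and has a Lipschitz gradient. Yang recently replaced the line by an arc. In this paper, we determine the worst-case rate of the resulting algorithm for weak Wolfe steps with angles in $(0,\pi/2]$ and for Yang's recursive formula for the second direction. The smallest gradient norm $\epsilon_N$ among the first $N$ iterates always satisfies $\sum_N \epsilon_N^2/N<\infty$. Conversely, every nonincreasing nonnegative sequence with this property is a lower bound on the gradient norms for some smooth nonconvex function of two variables. Hence, if the Lipschitz constant exceeds a threshold determined by the upper safeguard parameter, the worst-case number of iterations is $\exp(\Theta(\epsilon^{-2}))$. The examples exist for all safeguard and Wolfe parameters and use ordinary backtracking, which accepts the full step in all but $O(\log N)$ of the first $N$ iterations.
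\end{abstract}

{\bf keywords:} arc-search BFGS algorithm, global convergence, worst-case complexity, lower bound, unconstrained optimization.

\section{Introduction}

The BFGS algorithm with a Wolfe line search is globally convergent on smooth convex problems \cite{powell76,bn89}. Ding, Jin, Yang, and Zhou \cite{djyz26} recently proved the sharp bound $O(\epsilon^{-2})$ on the number of iterations it needs there to reduce the gradient norm below $\epsilon$. On nonconvex problems the algorithm may fail \cite{dai02,mascarenhas14,diao26}. The robust BFGS algorithm \cite{yang24} prevents this by replacing the gradient difference with a convex combination of the gradient difference and the step. The classical argument then gives the bound $O(\epsilon^{-2})$ without convexity.

Yang \cite{yang26} proposed to search along an elliptic arc, spanned by the robust BFGS direction and a second direction, and reported good numerical results. Two formulas for the second direction are given in \cite{yang26}: a finite difference, and a recursion which performed slightly better. The convergence theorem \cite[Theorem 3.4]{yang26} assumes that the distances from the iterates to a minimizer are summable, and it gives no global rate. It is natural to ask whether this assumption can be removed, and whether the bound $O(\epsilon^{-2})$ carries over from the line to the arc.

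We answer both questions for the recursive formula, for weak Wolfe steps with angles in $(0,\pi/2]$, and for functions that are bounded below and have a Lipschitz gradient. Let $\epsilon_N$ be the smallest gradient norm among the first $N$ iterates. Theorem~\ref{upper} shows that, as long as such steps are taken,
\[
\sum_N \epsilon_N^2<\infty \quad\text{for the line search},\qquad
\sum_N \frac{\epsilon_N^2}{N}<\infty \quad\text{for the arc search}.
\]
Our main result, Theorem~\ref{lower}, shows that the second statement cannot be improved: every nonincreasing sequence that it allows is a lower bound on the gradient norms for some smooth function of two variables. For example, the gradient norms can stay above $1/\ln (k+2)$ for all $k$. Thus the arc search keeps global convergence, but for a sufficiently large Lipschitz constant it raises the worst-case number of iterations from $O(\epsilon^{-2})$ to $\exp(\Theta(\epsilon^{-2}))$.

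The closest earlier results that we know concern trust-region methods. Powell \cite{powell84,powell10} proved their convergence when the model Hessians grow at most linearly with the iteration count. Diouane, Habiboullah, and Orban \cite{dho24} obtained a sharp complexity bound of the form $\exp(c\epsilon^{-2})$ in that setting, using an example in which the model Hessians are prescribed. Here the matrices have to be generated from the identity by the safeguarded BFGS update, whose self-correcting property \cite{bn89} rules out such slow convergence for a line search. Our upper bound combines the trace and determinant argument of \cite{powell76,bn89} with Powell's use of the harmonic series. Our lower bound follows the established practice of designing the iterates first and interpolating a function afterwards \cite{dai02,cgt10}. Mascarenhas \cite{mascarenhas14} used Whitney's extension theorem for this purpose, as we do.

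Our notation follows \cite{yang26}. Vectors and matrices are bold and carry the iteration number as a superscript, while scalars carry it as a subscript. Norms are Euclidean or spectral.

Section~\ref{method} describes the algorithm. Section~\ref{analysis} proves the upper bound. Section~\ref{example} constructs the examples. Section~\ref{implementation} shows that the implementation heuristics of \cite{yang26} do not remove them. Section~\ref{conclusions} gives the conclusions.

\section{The arc-search BFGS Method}\label{method}

We consider the problem of minimizing a continuously differentiable function $f:\R^n\to\R$ from an initial point $\bx^0$, and we write $\bg^k=\nabla f(\bx^k)$.

\medskip
{\bf Assumptions:}
\begin{itemize}
\item[1.] $\|\nabla f(\bx)-\nabla f(\bx')\|\le L\|\bx-\bx'\|$ for all $\bx,\bx'$ in the level set $\{f\le f(\bx^0)\}$.
\item[2.] $f(\bx^0)-\inf f\le\Delta<\infty$.
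\end{itemize}

Given a positive definite matrix $\E^k$ and a second direction $\bv^k$, the method searches along the arc
\begin{equation}\label{arc}
\bh^k(\alpha)=\bx^k+\sin(\alpha)\bd^k+(1-\cos(\alpha))\bv^k,\qquad \bd^k=-(\E^k)^{-1}\bg^k .
\end{equation}
Our $\bv^k$ is $-\dot{\bd}^k$ in \cite{yang26}. We take $\alpha\in(0,\pi/2]$, as is customary for arc search, so that $\alpha=\pi/2$ is the full step. For fixed $0<\sigma_1<\sigma_2<1$, the Wolfe conditions of \cite{yang26} for $\bx^{k+1}=\bh^k(\alpha_k)$ are
\begin{subequations}\label{wolfe}
\begin{align}
f(\bx^{k+1})&\le f(\bx^k)+\sigma_1\alpha_k(\bg^k)^\T\bd^k,\label{W1}\\
(\bg^{k+1})^\T\bd^k&\ge\sigma_2(\bg^k)^\T\bd^k.\label{W2}
\end{align}
\end{subequations}
Let $\bs^k=\bx^{k+1}-\bx^k$ and $\by^k=\bg^{k+1}-\bg^k$, and fix $0<m<1<M$. We call $\gamma_k\in[0,1]$ {\it admissible} if $\bz^k=\gamma_k\bs^k+(1-\gamma_k)\by^k$ satisfies
\begin{equation}\label{safe}
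m\|\bs^k\|^2\le(\bz^k)^\T\bs^k,\qquad \|\bz^k\|^2\le M(\bz^k)^\T\bs^k .
\end{equation}
The value $1$ is always admissible. The matrix is updated by
\begin{equation}\label{update}
\E^{k+1}=\E^k-\frac{\E^k\bs^k(\bs^k)^\T\E^k}{(\bs^k)^\T\E^k\bs^k}+\frac{\bz^k(\bz^k)^\T}{(\bz^k)^\T\bs^k},
\end{equation}
which preserves positive definiteness. The recursive formula for the second direction (see \cite[Remark 2.3]{yang26}) is
\begin{equation}\label{recursion}
\bv^{k+1}=\cos(\alpha_k)\bd^k+\sin(\alpha_k)\bv^k .
\end{equation}

\begin{algorithm}[arc-search BFGS \cite{yang26}]\label{alg}
Given $\bx^0$ and $\epsilon\ge0$, set $\E^0=\I$ and $\bv^0=\bo$. For $k=0,1,2,\ldots$:
\begin{enumerate}
\item If $\bg^k=\bo$ or $\|\bg^k\|<\epsilon$, stop.
\item Find $\alpha_k\in(0,\pi/2]$ satisfying (\ref{wolfe}), and set $\bx^{k+1}=\bh^k(\alpha_k)$.
\item Select an admissible $\gamma_k$, with $\gamma_k=0$ if $0$ is admissible, and apply (\ref{update}).
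\item If $\gamma_k=0$, set $\bv^{k+1}=\bo$. Otherwise use (\ref{recursion}).
\end{enumerate}
\end{algorithm}

The upper bound holds for all choices in Steps 2 and 3. For the lower bound we fix them in advance. In the {\it backtracking version}, $\gamma_k$ is the smallest admissible value, and $\alpha_k$ is the first of $\pi/2,\pi/4,\pi/8,\ldots$ that satisfies (\ref{wolfe}).

\begin{remark}
For fixed $\sigma_2$, Step 2 may have no solution. This happens at $k=0$ for $f(x)=\lambda x^2/2$ with $0<\lambda<1-\sigma_2$. Our upper bound counts the iterations that are carried out. In our examples Step 2 always has a solution.
\end{remark}

\section{Convergence Analysis}\label{analysis}

The classical analysis controls the angle between $\bs^k$ and $\E^k\bs^k$. For a line search this is the angle between $\bd^k$ and $-\bg^k$, which appears in Zoutendijk's condition. On an arc the two angles differ, and another argument is needed. Denote
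\[
G_k=(\bd^k)^\T\E^k\bd^k=-(\bg^k)^\T\bd^k,\qquad \delta_k=\alpha_kG_k,\qquad \bar L=\frac{L}{1-\sigma_2}.
\]
Under Assumptions 1 and 2, conditions (\ref{W1}) and (\ref{W2}) give
\begin{equation}\label{basic}
\sum_k\delta_k\le\frac{\Delta}{\sigma_1},\qquad
G_k\le\frac{(\bd^k)^\T\by^k}{1-\sigma_2}\le\bar L\|\bd^k\|\|\bs^k\|.
\end{equation}
In particular $\bs^k\ne\bo$, and we may define
\[
q_k=\frac{(\bs^k)^\T\E^k\bs^k}{\|\bs^k\|^2},\qquad
T_k=\frac{\|\E^k\bs^k\|^2}{(\bs^k)^\T\E^k\bs^k},\qquad
\chi_k=\sqrt{\frac{q_k}{1+T_k}}.
\]
The Cauchy--Schwarz inequality gives $q_k\le T_k$, so $\chi_k\le1$. The first lemma is a form of the trace and determinant argument of \cite{powell76,bn89}.

\begin{lemma}\label{tracedet}
Let $K=(M+2)^2/m$. After $N\ge1$ iterations,
\[
\|\E^N\|\le(N+1)M\qquad\text{and}\qquad \prod_{k<N}\chi_k^2\ge K^{-N}.
\]
\end{lemma}
\begin{proof}
By (\ref{update}), $\E^N=\I+{\bf Z}-{\bf W}$, where ${\bf Z}$ and ${\bf W}$ are positive semidefinite of rank at most $N$, $\tr{\bf Z}\le NM$, and $\tr{\bf W}=\sum_{k<N}T_k$. This proves the first claim. The compression of $\E^N$ to the range of ${\bf W}$ has a nonnegative trace, so $\tr{\bf W}\le N+NM$. The inequality of arithmetic and geometric means gives
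\[
\prod_{k<N}(1+T_k)\le(M+2)^N,\qquad \det\E^N\le\det(\I+{\bf Z})\le(M+1)^N .
\]
Finally, $\det\E^{k+1}/\det\E^k=(\bz^k)^\T\bs^k/((\bs^k)^\T\E^k\bs^k)\ge m/q_k$. Hence $\prod_{k<N}q_k\ge(m/(M+1))^N$.
\end{proof}

\begin{lemma}\label{onestep}
Suppose Assumption 1 holds, and let $\omega_k=\|\bd^k\|+\alpha_k\|\bv^k\|$. Then $G_k\le\bar L\alpha_k\omega_k^2$, and
\begin{equation}\label{alt}
\chi_k\omega_k\le2\sqrt{G_k}\qquad\text{or}\qquad\chi_k\omega_k\le6\alpha_k\|\bv^k\| .
\end{equation}
\end{lemma}
\begin{proof}
We omit the index $k$. The first claim follows from (\ref{basic}) and $\|\bs\|\le\alpha\omega$. Let $\bp=\bs/\sin(\alpha)=\bd+\tan(\alpha/2)\bv$. Since $\tan(\alpha/2)\le\alpha$ and $\|\E\bp\|^2=T\bp^\T\E\bp$,
\[
\bp^\T\E\bp=\bd^\T\E\bp+\tan(\alpha/2)\bv^\T\E\bp\le\big(\sqrt G+\alpha\|\bv\|\sqrt T\big)\sqrt{\bp^\T\E\bp}.
\]
As $\bp^\T\E\bp=q\|\bp\|^2$, it follows that $\chi\|\bp\|\le\sqrt G+\alpha\|\bv\|$. Using $\omega\le\|\bp\|+2\alpha\|\bv\|$ and $\chi\le1$, we get $\chi\omega\le\sqrt G+3\alpha\|\bv\|$, which implies (\ref{alt}).
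\end{proof}

\begin{theorem}\label{upper}
Suppose that Assumptions 1 and 2 hold and that Algorithm~\ref{alg} carries out $\bar N\le\infty$ iterations. Let $\epsilon_N=\min_{k<N}\|\bg^k\|$. Then
\begin{equation}\label{upperbound}
\sum_{N=1}^{\bar N}\frac{\epsilon_N^2}{N}\le C_1\Delta,\qquad C_1=\frac{6K^2M(32\bar L^2+72)}{\sigma_1}.
\end{equation}
In particular, $\liminf\|\bg^k\|=0$ if $\bar N=\infty$. If instead $\bv^k=\bo$ is used in all iterations, then $\sum_{N=1}^{\bar N}\epsilon_N^2\le3K\bar L\Delta/\sigma_1$.
\end{theorem}
\begin{proof}
Let $D_N=(\prod_{k<N}\delta_k)^{1/N}$. Carleman's inequality \cite[Theorem 334]{hlp52} states that $\sum_ND_N\le e\sum_k\delta_k$. Hence $\sum_ND_N\le3\Delta/\sigma_1$.

Fix $N$, and for $k<N$ let $\xi_k=M(k+1)\delta_k/\epsilon_N^2$. By Lemma~\ref{tracedet},
\[
G_k=(\bg^k)^\T(\E^k)^{-1}\bg^k\ge\frac{\epsilon_N^2}{M(k+1)},
\]
so $\alpha_k\le\xi_k$. Define $\omega_{-1}=\epsilon_N/\sqrt{2\bar LM}$. Since $\alpha_k<2$, Lemma~\ref{onestep} gives $\omega_k^2\ge\omega_{-1}^2/(k+1)$. Consequently,
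\[
\delta_k\le2\bar L\xi_k\omega_{k-1}^2\quad(0\le k<N),\qquad \omega_{-1}^2/\omega_{N-1}^2\le N\le2^N .
\]
Step 4 of the algorithm and $\bv^0=\bo$ give
\begin{equation}\label{vbound}
\|\bv^k\|\le\omega_{k-1}.
\end{equation}
In the first case of (\ref{alt}), we use $G_k^2\le\bar L\delta_k\omega_k^2$ to get
$\chi_k^4\omega_k^2\le16\bar L\delta_k\le32\bar L^2\xi_k\omega_{k-1}^2$.
In the second case,
$\chi_k^4\omega_k^2\le36\alpha_k^2\omega_{k-1}^2\le72\xi_k\omega_{k-1}^2$.
In both cases,
\[
\chi_k^4\le(32\bar L^2+72)\,\xi_k\,\frac{\omega_{k-1}^2}{\omega_k^2}.
\]
We multiply over $k<N$, take the $N$th root, and use Lemma~\ref{tracedet} and $(N!)^{1/N}\le N$. This yields
\[
K^{-2}\le2(32\bar L^2+72)\,\frac{MND_N}{\epsilon_N^2}.
\]
Solving for $\epsilon_N^2/N$ and summing over $N$ proves (\ref{upperbound}).

If $\bv^k=\bo$, then $T_k=\|\bg^k\|^2/G_k$ and $q_k=G_k/\|\bd^k\|^2\le\bar L\alpha_k$. Thus $\chi_k^2\le\bar L\delta_k/\epsilon_N^2$, and Lemma~\ref{tracedet} gives $\epsilon_N^2\le K\bar LD_N$. Summing over $N$ proves the last claim.
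\end{proof}

\begin{remark}
The last paragraph of the proof is the classical argument, included for comparison. It applies without change to the robust BFGS algorithm, in which $\bs^k=\alpha_k\bd^k$ with any Wolfe step size $\alpha_k>0$.
\end{remark}

\section{A matching lower bound}\label{example}

The idea of the construction is as follows. A full step leaves $\bv^k$ unchanged and satisfies $\E^k\bs^k=-(\bg^k-\E^k\bv^k)$. Therefore, the negative term of the update (\ref{update}) involves $\bg^k-\E^k\bv^k$ rather than $\bg^k$. If this difference is small, the update need not correct a large eigenvalue of $\E^k$ in the direction of the gradient. We let the iterates move back and forth, almost parallel to the first coordinate axis, so that the eigenvalue in the transverse direction grows like $k$. A typical iteration then decreases $f$ only by an amount of order $\|\bg^k\|^2/k$. Each time $k$ quadruples, two steps with the angle $\pi/4$ adjust $\bv^k$ to the size of $\E^k$.

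Throughout this section, the constants hidden in $O(\cdot)$, $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $M$. The number $\eta>0$ is sufficiently small, depending only on $M$ and $\sigma_1$. We also fix
\[
t=\sqrt2-1,\qquad \theta=\frac{(M-1)^2}{12M^2},\qquad R=\frac{22M^5}{(M-1)\theta}>200 .
\]

\subsection{Steps and search directions}

Let $b_0\ge b_1\ge\cdots\ge0$ satisfy $\sum_kb_k^2/(k+1)=1$. Grouping the terms with $4^{i-1}\le k<4^i$ shows that $\sum_{i\ge0}b_{4^i-1}^2\le4/3$. Hence the positive numbers $a_i=\max_{0\le l\le i}(3/4)^{i-l}b_{4^l-1}$ satisfy
\begin{equation}\label{ai}
\tfrac34a_i\le a_{i+1}\le a_i,\qquad \sum_ia_i^2\le4,\qquad b_k\le a_i\ \text{ for } k\ge4^i-1 .
\end{equation}

For $j\ge1$, {\it cycle} $j$ consists of iterations $2j-1$ and $2j$. For $i\ge0$, {\it epoch} $i$ consists of the cycles $4^i\le j<4^{i+1}$. The first cycle of each epoch is {\it special}, and the others are {\it regular}. Let
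\[
\rho_{4^i}=\frac{a_i}{2R},\qquad
\rho_j=a_i\big(2^{-i}+2^{4^i-j}+2^{j-4^{i+1}}\big)\quad(4^i<j<4^{i+1}).
\]
Note that $\rho_{4^i+1}\ge R\rho_{4^i}$. Define the signed step lengths
\[
\ell_0=-\frac{\rho_1}{R},\qquad \ell_{2j-1}=\rho_j,\qquad
\ell_{2j}=\begin{cases}-\min\{\rho_j,\rho_{j+1}\}/R&\text{if $j$ is regular,}\\-t\rho_j&\text{if $j$ is special.}\end{cases}
\]
For every iteration $k$ of epoch $i$,
\begin{equation}\label{lengths}
|\ell_{k+1}|\asymp|\ell_k|,\qquad 2^{-i}a_i\lesssim|\ell_k|\lesssim a_i ,
\end{equation}
and $|\ell_k|\asymp a_i$ in the first and the last cycle of the epoch. The sum of $\ell_k^2$ over epoch $i$ is $O(a_i^2)$, and the sum of $\rho_j$ over it is at least $2^{i+1}a_i\ge2a_0$. Therefore,
\begin{equation}\label{sums}
\sum_k\ell_k^2=O(1),\qquad\sum_j\rho_j=\infty .
\end{equation}

Given turning angles $\tau_1,\tau_2,\ldots$, let $\phi_0=0$, $\phi_k=\phi_{k-1}+\tau_k$, and
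\[
\bu^k=(\cos\phi_k,\sin\phi_k),\qquad \bn^k=(-\sin\phi_k,\cos\phi_k),\qquad \bs^k=\ell_k\bu^k .
\]
The iterates are $\bx^0=\bo$ and $\bx^{k+1}=\bx^k+\bs^k$. In a special cycle we take
\begin{equation}\label{special}
\tau_{2j-1}=0,\qquad\tau_{2j}=\eta^2/j,\qquad\alpha_{2j-1}=\alpha_{2j}=\pi/4 .
\end{equation}
In all other iterations $\alpha_k=\pi/2$. The turning angles of the regular cycles will be chosen in Lemma~\ref{induction}.

Starting from $\bv^0=\bo$, we define $\bd^k$ and $\bv^{k+1}$ by solving $\bh^k(\alpha_k)=\bx^{k+1}$ and applying (\ref{recursion}):
\begin{equation}\label{dv}
\begin{array}{lll}
\bd^k=\bs^k-\bv^k,&\bv^{k+1}=\bv^k&\text{if }\alpha_k=\pi/2,\\[2pt]
\bd^k=\sqrt2\,\bs^k-t\bv^k,\quad&\bv^{k+1}=\bs^k+t\bv^k\quad&\text{if }\alpha_k=\pi/4 .
\end{array}
\end{equation}
Let $\bar\bv^i$ be the value of $\bv^k$ after the special cycle of epoch $i$, and let $\bar\bv^{-1}=\bo$. Set $c_{2j-1}=\sqrt2$ and $c_{2j}=1/t$ in special cycles, and $c_k=1$ otherwise. Set $r_k=-c_{k+1}\ell_{k+1}/\ell_k$. Then
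\begin{equation}\label{cr}
1\le c_k<3,\qquad r_k\asymp1,\qquad r_{2j}\ge R,\qquad r_{2j-1}\le1/R\ \text{ if $j$ is regular}.
\end{equation}

\begin{lemma}\label{offset}
Let $k$ belong to epoch $i$. Then $\bd^k=c_k\bs^k-\be^k$, where $\be^k=t\bar\bv^{i-1}$ in the first iteration of the epoch and $\be^k=\bar\bv^i$ in all others. Moreover, $\|\be^k\|=O(\eta^24^{-i}a_i)$.
\end{lemma}
\begin{proof}
The formula follows from (\ref{dv}), using $\sqrt2+1=1/t$ in the second iteration of the epoch. With $j=4^i$, (\ref{dv}) also gives
\begin{equation}\label{vbar}
\bar\bv^i=t^2\bar\bv^{i-1}+t\rho_j(\bu^{2j-1}-\bu^{2j}).
\end{equation}
By (\ref{special}), the last term has norm $\asymp\eta^24^{-i}a_i$. Since $4^{-l}a_l\le(16/3)^{i-l}4^{-i}a_i$ for $l\le i$, and $16t^2/3<1$, summing a geometric series proves the bound.
\end{proof}

\subsection{Matrices and gradients}

Given further angles $\beta_0,\beta_1,\ldots$, let
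\[
\bw^k=\cos(\beta_k)\bu^k+\sin(\beta_k)\bn^k,\qquad \bz^k=M\ell_k\cos(\beta_k)\bw^k .
\]
Then $\|\bz^k\|^2=M(\bz^k)^\T\bs^k$, and the last term of (\ref{update}) is $M\bw^k(\bw^k)^\T$. The other two terms form a symmetric matrix which annihilates $\bs^k$ and has trace $\tr\E^k-T_k$. Starting from $\E^0=\I$, the update therefore gives
\begin{equation}\label{Eform}
\E^{k+1}=M\bw^k(\bw^k)^\T+\Lambda_{k+1}\bn^k(\bn^k)^\T,
\end{equation}
where $\Lambda_1=1$ and $\Lambda_{k+1}=\Lambda_k+M-T_k$ for $k\ge1$. Note that $\Lambda_{k+1}$ does not depend on $\beta_k$ or $\tau_{k+1}$, and that $\|\E^k\|\le(k+1)M$.

We {\it define} $\bg^k=-\E^k\bd^k$ and $\by^k=\bg^{k+1}-\bg^k$. For these data to come from the algorithm, we have to choose the angles so that
\begin{equation}\label{ray}
\by^k-\bs^k=\kappa_k(\bz^k-\bs^k)\quad\text{for some }\kappa_k>1 .
\end{equation}
It is convenient to use the scaled angles
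\[
B_k=M\beta_k,\qquad P_k=\Lambda_k\tau_k,\qquad Q_k=(\Lambda_k-M)\tau_k .
\]
We say that an index $k\ge1$ is {\it controlled} if
\begin{equation}\label{control}
\Lambda_k>0,\qquad |P_k|\le2M^2\eta,\qquad|Q_k|\le2M^2\eta .
\end{equation}
The estimates below are uniform in $\Lambda_k$.

\begin{lemma}\label{expand}
If $k$ is controlled and $|B_{k-1}|\le4M^3\eta$, then
\begin{align}
\E^k\bu^k&=M\bu^{k-1}+(B_{k-1}+P_k)\bn^{k-1}+O(\eta^2)\label{Eu1}\\
&=M\bu^k+(B_{k-1}+Q_k)\bn^k+O(\eta^2),\label{Eu2}\\
M(\Lambda_{k+1}-\Lambda_k)&=-P_k(Q_k+2B_{k-1})+O(\eta^4).\label{gain}
\end{align}
\end{lemma}
\begin{proof}
Write $\beta=\beta_{k-1}$, $\tau=\tau_k$, and $\Lambda=\Lambda_k$. The numbers $\beta$, $\Lambda\tau$, and $\tau=(P_k-Q_k)/M$ are all $O(\eta)$. By (\ref{Eform}),
\[
\E^k\bu^k=M\cos(\beta-\tau)\bw^{k-1}+\Lambda\sin(\tau)\bn^{k-1}.
\]
This gives (\ref{Eu1}). Substituting $\bu^{k-1}=\bu^k-\tau\bn^k+O(\eta^2)$ and $\bn^{k-1}=\bn^k+O(\eta)$ gives (\ref{Eu2}). The same identity yields
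\[
M-T_k=\frac{\Lambda(M-\Lambda)\sin^2(\tau)-2M\Lambda\cos(\beta-\tau)\sin(\tau)\sin(\beta)}{M\cos^2(\beta-\tau)+\Lambda\sin^2(\tau)} .
\]
The numerator is $-P_k(Q_k+2B_{k-1})+O(\eta^4)$, and the denominator is $M+O(\eta^2)$. This proves (\ref{gain}).
\end{proof}

The next lemma solves (\ref{ray}) exactly.

\begin{lemma}\label{solve}
Suppose that $k$ and $k+1$ are controlled, that $|B_{k-1}|\le4M^3\eta$, and that
\begin{equation}\label{Bstar}
B_k^*=\frac{(M-1)\,[\,c_k(B_{k-1}+Q_k)+r_kP_{k+1}\,]}{Mc_k+r_k-1}
\end{equation}
satisfies $|B_k^*|\le3M^3\eta$. Then there is a $\beta_k$ with $|B_k-B_k^*|\le\eta/R$ for which (\ref{ray}) holds and
\begin{equation}\label{y}
\frac{\by^k}{\ell_k}=M(c_k+r_k)\bu^k+\big[c_k(B_{k-1}+Q_k)+r_k(B_k+P_{k+1})\big]\bn^k+O(\eta^2).
\end{equation}
\end{lemma}
\begin{proof}
Let $B_k$ range over the interval $|B_k-B_k^*|\le\eta/R$. Then Lemma~\ref{expand} applies to both $k$ and $k+1$. By Lemma~\ref{offset},
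\[
\by^k=\ell_k\big(c_k\E^k\bu^k+r_k\E^{k+1}\bu^{k+1}\big)+\big(\E^{k+1}\be^{k+1}-\E^k\be^k\big).
\]
We claim that the last bracket is $O(\eta^2|\ell_k|)$. Let $k$ belong to epoch $i$. If $\be^{k+1}=\be^k$, the claim follows from $\|\E^{k+1}-\E^k\|\le M+T_k=O(1)$, Lemma~\ref{offset}, and (\ref{lengths}). Otherwise $k$ is the first or the last iteration of the epoch, and $|\ell_k|\asymp a_i$. Both matrices have norm $O(4^i)$, so both terms in the bracket are $O(\eta^2a_i)$. This proves the claim. Now (\ref{Eu2}) for $k$ and (\ref{Eu1}) for $k+1$ give (\ref{y}), uniformly on the interval.

We also have $(\bz^k-\bs^k)/\ell_k=(M-1)\bu^k+B_k\bn^k+O(\eta^2)$. Therefore,
\[
\ell_k^{-2}\det[\,\by^k-\bs^k,\ \bz^k-\bs^k\,]=(Mc_k+r_k-1)(B_k-B_k^*)+O(\eta^2).
\]
The left side is continuous in $B_k$, and for small $\eta$ it has opposite signs at the ends of the interval. At a zero, the two vectors are parallel. Comparing their components along $\bu^k$ gives
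\[
\kappa_k=\frac{M(c_k+r_k)-1}{M-1}+O(\eta^2),
\]
which exceeds $1$ by (\ref{cr}).
\end{proof}

\begin{lemma}\label{induction}
The angles can be chosen so that (\ref{ray}) holds for all $k\ge0$, and so that for all $k\ge1$ the index $k$ is controlled, $|B_{k-1}|\le4M^3\eta$, (\ref{y}) holds, and
\[
\Lambda_k\gtrsim\eta^2k,\qquad\phi_k=O(\eta).
\]
\end{lemma}
\begin{proof}
Denote $\lambda_j=\Lambda_{2j-1}$. In a regular cycle, choose $p_j\in\{\eta,-\eta\}$ with $p_j\phi_{2j-2}\ge0$, and set
\begin{equation}\label{regular}
\tau_{2j-1}=p_j/\lambda_j,\qquad\tau_{2j}=-Mp_j/\lambda_j .
\end{equation}
In a special cycle let $p_j=0$. In both cases $P_{2j-1}=p_j$. We prove by induction on $j$ that $\beta_0,\ldots,\beta_{2j-2}$ can be chosen so that (\ref{ray}) holds for $k\le2j-2$ and
\begin{equation}\label{hyp}
\lambda_j\ge1/2,\qquad |B_{2j-2}-(M-1)p_j|\le\theta\eta .
\end{equation}

Cycle $1$ is special, and we take $\beta_0=0$. Then $\bz^0=M\bs^0$, $\E^1={\rm diag}(M,1)$, and
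\begin{equation}\label{start}
\bd^0=\bs^0,\qquad\bg^0=-\bs^0,\qquad\bg^1=\sqrt2MR\,\bs^0 .
\end{equation}
Thus (\ref{ray}) holds for $k=0$, and (\ref{hyp}) holds for $j=1$. Now assume the claim up to $j$. We divide the induction step into three parts.

{\it Part 1: the choice of $\beta_{2j-1}$.} By (\ref{hyp}), the index $2j-1$ is controlled and $|B_{2j-2}|\le M\eta$. Lemma~\ref{expand} gives $\Lambda_{2j}=\lambda_j+O(\eta^2)$, so $0<\Lambda_{2j}\le2\lambda_j$. In a regular cycle, (\ref{regular}) shows that $2j$ is controlled. In a special cycle the same is true, because $\Lambda_{2j}\le(2j+1)M$ and (\ref{special}) give $P_{2j},Q_{2j}=O(\eta^2)$. Since $c_k\ge1$, formula (\ref{Bstar}) gives
\[
|B_{2j-1}^*|\le|B_{2j-2}|+|Q_{2j-1}|+(M-1)|P_{2j}|\le3M^3\eta .
\]
Lemma~\ref{solve} provides $\beta_{2j-1}$, and $|B_{2j-1}|\le4M^3\eta$. If the cycle is regular and $k=2j-1$, then $c_k=1$ and $r_k\le1/R$, so
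\[
|B_k^*-B_{k-1}-Q_k|=\frac{r_k\,|(M-1)P_{k+1}-B_{k-1}-Q_k|}{M-1+r_k}\le\frac{3M^3\eta}{(M-1)R}.
\]
By the choice of $R$, in a regular cycle we obtain
\begin{equation}\label{Bodd}
|B_{2j-1}-B_{2j-2}-Q_{2j-1}|\le\theta\eta .
\end{equation}

{\it Part 2: the growth of $\lambda_j$.} Let the cycle be regular, and write $p=p_j$ and $\mu=M/\lambda_j\in(0,2M]$. Then
\[
\begin{array}{ll}
P_{2j-1}=p,&Q_{2j-1}=(1-\mu)p,\\[2pt]
P_{2j}=-Mp+O(\eta^3),\qquad&Q_{2j}=-M(1-\mu)p+O(\eta^3).
\end{array}
\]
By (\ref{hyp}) and (\ref{Bodd}), $|B_{2j-1}-(M-\mu)p|\le2\theta\eta$. We add (\ref{gain}) for $k=2j-1$ and $k=2j$ and use the identity
\[
-(1-\mu)-2(M-1)-M^2(1-\mu)+2M(M-\mu)=(1+\mu)(M-1)^2 .
\]
The result is
\[
M(\lambda_{j+1}-\lambda_j)\ge(1+\mu)(M-1)^2\eta^2-(2+4M)\theta\eta^2-O(\eta^4).
\]
Since $(2+4M)\theta\le(M-1)^2/2$, we have $\lambda_{j+1}-\lambda_j\ge\zeta\eta^2$ with $\zeta=(M-1)^2/(3M)$. In a special cycle, (\ref{gain}) gives $\lambda_{j+1}-\lambda_j=O(\eta^3)$, which is at least $-\zeta\eta^2/2$. At most $(j+1)/2$ of the first $j$ cycles are special. Therefore,
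\begin{equation}\label{growth}
\lambda_{j+1}\ge1+\tfrac14\zeta\eta^2(j-3)\ge\tfrac12 .
\end{equation}

{\it Part 3: the choice of $\beta_{2j}$.} Let $k=2j$. By (\ref{growth}), $\tau_{k+1}$ is defined and $k+1$ is controlled. Since $r_k\ge R$, $c_k<3$, and $|P_{k+1}|\le\eta$,
\[
|B_k^*-(M-1)P_{k+1}|=\frac{(M-1)\,|c_k(B_{k-1}+Q_k)-(Mc_k-1)P_{k+1}|}{Mc_k+r_k-1}\le\frac{21M^4\eta}{R}.
\]
Hence $|B_k^*|\le M\eta$, and Lemma~\ref{solve} provides $\beta_{2j}$ with $|B_{2j}-(M-1)p_{j+1}|\le\theta\eta$. This completes the induction.

The bound $\Lambda_k\gtrsim\eta^2k$ follows from (\ref{growth}) and $\Lambda_{2j}=\lambda_j+O(\eta^2)$. The total turn of a regular cycle is $-(M-1)p_j/\lambda_j$. By the choice of the sign of $p_j$, it follows that $|\phi_{2j}|\le\max\{|\phi_{2j-2}|,2M\eta\}$. The turns of all special cycles add up to $4\eta^2/3$, and every $\tau_k$ is $O(\eta)$. Hence $\phi_k=O(\eta)$.
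\end{proof}

From now on the angles are those of Lemma~\ref{induction}.

\begin{lemma}\label{data}
For all $k\ge0$ the following hold.
\begin{itemize}
\item[(a)] The number $\gamma_k=1-1/\kappa_k\in(0,1)$ is the smallest admissible value for $\bs^k$ and $\by^k$, and it produces $\bz^k$. Moreover, $(\by^k)^\T\bs^k>\|\bs^k\|^2$ and $\|\by^k\|^2>M(\by^k)^\T\bs^k$.
\item[(b)] $G_k\asymp\ell_k^2$, $(\bg^k)^\T\bs^k=O(\ell_k^2)$, $\|\by^k\|=O(|\ell_k|)$, and $(\bg^{k+1})^\T\bd^k>0$.
\item[(c)] $\alpha_k\|\bv^k\|\le\|\bd^k\|$.
\item[(d)] $\|\bg^0\|\asymp a_0$, and $\eta^4a_i\lesssim\|\bg^k\|\lesssim a_i$ if $k$ belongs to epoch $i$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By (\ref{ray}), $\bz^k=\gamma_k\bs^k+(1-\gamma_k)\by^k$. The set $\{\bz:\|\bz\|^2\le M\bz^\T\bs^k\}$ is a disk with $\bs^k$ in its interior and $\bz^k$ on its boundary. Hence every smaller value of $\gamma$, including $0$, gives a point outside the disk. Also $(\bz^k)^\T\bs^k=M\cos^2(\beta_k)\|\bs^k\|^2>\|\bs^k\|^2$. This proves the first inequality of (\ref{safe}) and, with (\ref{ray}), the bound on $(\by^k)^\T\bs^k$.

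For $k=0$, the remaining claims follow from (\ref{start}). Let $k\ge1$ belong to epoch $i$. Lemma~\ref{offset}, (\ref{lengths}), and $\|\E^k\|=O(4^i)$ give
\[
\|\be^k\|=O(\eta^2|\ell_k|),\qquad(\be^k)^\T\E^k\be^k=O(\eta^4\ell_k^2),\qquad\|\E^k\be^k\|=O(\eta^2a_i).
\]

(b) Substituting $\bd^k=c_k\ell_k\bu^k-\be^k$ and using (\ref{Eu2}) and (\ref{y}), we get
\[
G_k=\ell_k^2\big(Mc_k^2+O(\eta^2)\big),\qquad(\by^k)^\T\bd^k=\ell_k^2\big(Mc_k(c_k+r_k)+O(\eta^2)\big).
\]
Hence $(\bg^{k+1})^\T\bd^k=(\by^k)^\T\bd^k-G_k=\ell_k^2(Mc_kr_k+O(\eta^2))>0$. The other bounds follow from (\ref{y}) and $(\bg^k)^\T\bs^k=-\ell_k(\bd^k)^\T\E^k\bu^k$.

(c) In the second iteration of a special cycle, $\|\bv^k\|/\|\bd^k\|=1+O(\eta^2)$ and $\alpha_k=\pi/4$. In every other iteration, $\|\bv^k\|/\|\bd^k\|=O(\eta^2)$.

(d) We have $\bg^k=-c_k\ell_k\E^k\bu^k+\E^k\be^k$, which gives the upper bound. Next, $\|\bg^k\|\ge G_k/\|\bd^k\|\gtrsim|\ell_k|$. This proves the lower bound in the first iteration of the epoch. In the other iterations $\be^k=\bar\bv^i$, so
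\[
\|\E^k\bar\bv^i\|\le\|\bg^k\|+O(|\ell_k|)\lesssim\|\bg^k\| .
\]
Since all $\phi_l$ are $O(\eta)$, the last term of (\ref{vbar}) makes an angle $O(\eta)$ with $-\bn^{k-1}$, for every epoch. These terms therefore do not cancel, and $|(\bn^{k-1})^\T\bar\bv^i|\gtrsim\eta^24^{-i}a_i$. By (\ref{Eform}) and Lemmas~\ref{offset} and~\ref{induction},
\[
\|\E^k\bar\bv^i\|\ge\frac{(\bar\bv^i)^\T\E^k\bar\bv^i}{\|\bar\bv^i\|}\ge\frac{\Lambda_k\big((\bn^{k-1})^\T\bar\bv^i\big)^2}{\|\bar\bv^i\|}\gtrsim\eta^24^i\cdot\eta^24^{-i}a_i=\eta^4a_i .\qedhere
\]
\end{proof}

\subsection{The objective function}

We use Whitney's extension theorem in the following form \cite[Chapter VI, Theorem 4]{stein70}.

\begin{theorem}[Whitney]\label{whitney}
Let ${\cal X}\subset\R^2$ be closed. Suppose that $\varphi:{\cal X}\to\R$ and $\bg:{\cal X}\to\R^2$ are bounded by $A$, and that for all $\bx,\bx'\in{\cal X}$,
\begin{align*}
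\|\bg(\bx')-\bg(\bx)\|&\le A\|\bx'-\bx\|,\\
|\varphi(\bx')-\varphi(\bx)-\bg(\bx)^\T(\bx'-\bx)|&\le A\|\bx'-\bx\|^2 .
\end{align*}
Then there is an $F\in C^1(\R^2)$ with $F=\varphi$ and $\nabla F=\bg$ on ${\cal X}$, such that $|F|$, $\|\nabla F\|$, and the Lipschitz constant of $\nabla F$ are at most an absolute constant times $A$.
\end{theorem}

Outside ${\cal X}$, the extension in \cite{stein70} is a locally finite sum over a smooth partition of unity on Whitney cubes, in which each cube uses the affine Taylor polynomial at a nearest point of ${\cal X}$. Thus $F$ is $C^\infty$ outside ${\cal X}$ and affine near every isolated point of ${\cal X}$. Now we can prove the main result.

\begin{theorem}\label{lower}
Let $0<m<1<M$ and $0<\sigma_1<\sigma_2<1$. There are constants $L_0=L_0(M)$ and $C_2=C_2(M,\sigma_1)$ with the following property. For every sequence $b_0\ge b_1\ge\cdots\ge0$ with
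\[
0<S=\sum_{k\ge0}\frac{b_k^2}{k+1}<\infty ,
\]
there is a bounded $f\in C^\infty(\R^2)$ with $\|\nabla^2f\|\le L_0$ and $f(\bo)-\inf f\le C_2S$, on which the backtracking version of Algorithm~\ref{alg}, with $\bx^0=\bo$ and $\epsilon=0$, carries out infinitely many iterations and
\[
\|\nabla f(\bx^k)\|\ge b_k\qquad\text{for all }k\ge0 .
\]
The accepted angle is $\pi/4$ for $k=2\cdot4^i-1$ and $k=2\cdot4^i$, $i\ge0$, and it is $\pi/2$ for all other $k$. In addition, $\alpha_k\|\bv^k\|\le\|\bd^k\|$ for all $k$.
\end{theorem}
\begin{proof}
Replacing $f(\bx)$ by $\nu^2f(\bx/\nu)$ multiplies all vectors of the algorithm by $\nu>0$. It does not change $\E^k$, $\gamma_k$, $\alpha_k$, or the bound on the Hessian. It is therefore enough to take $S=1$ and to find an $f$ with $|f|=O(1)$ and $\|\nabla^2f\|=O(1)$ on which the algorithm generates the data constructed above. Indeed, (\ref{ai}) and Lemma~\ref{data}(d) give $\|\bg^k\|\gtrsim\eta^4b_k$, and a scaling with $\nu\asymp\eta^{-4}$ then finishes the proof.

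First, we interpolate. Set $f_0=0$ and $f_{k+1}=f_k-2G_k$. By (\ref{sums}) and Lemma~\ref{data}, $f_k$ and $\bg^k$ are $O(1)$, and $f_{k+1}-f_k-(\bg^k)^\T\bs^k=O(\ell_k^2)$. We claim that
\begin{equation}\label{chord}
\sum_{k\le l<k'}|\ell_l|\le12\|\bx^{k'}-\bx^k\|\qquad(k<k').
\end{equation}
This is clear for a single step. Otherwise, let $\Sigma$ be the total length of the forward (odd) steps in the sum. Every backward step in the sum is adjacent to one of them, and is at most $t$ times as long as each adjacent forward step. Hence the backward steps have total length at most $2t\Sigma<0.83\Sigma$. Since $\cos\phi_l\ge0.99$, the first coordinate increases by at least $0.16\Sigma$. This proves (\ref{chord}).

By (\ref{chord}) and (\ref{sums}), the iterates are distinct and tend to infinity, so they form a closed set of isolated points. Furthermore, $\|\bg^{k'}-\bg^k\|=O(\|\bx^{k'}-\bx^k\|)$, and
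\begin{align*}
f_{k'}-f_k-(\bg^k)^\T(\bx^{k'}-\bx^k)
&=\sum_{k\le l<k'}\big[f_{l+1}-f_l-(\bg^l)^\T\bs^l+(\bg^l-\bg^k)^\T\bs^l\big]\\
&=O(\|\bx^{k'}-\bx^k\|^2).
\end{align*}
Together these imply the same estimate with $k$ and $k'$ exchanged. Theorem~\ref{whitney} gives $F\in C^\infty(\R^2)$ with $F(\bx^k)=f_k$, $\nabla F(\bx^k)=\bg^k$, $|F|=O(1)$, and $\|\nabla^2F\|=O(1)$.

Next, we make the full step fail in the special cycles. Let $k=2\cdot4^i-1$ and $\rho=\rho_{4^i}$. By (\ref{dv}) and Lemma~\ref{offset}, the trial point of iteration $k$ is
\[
\hat\bx^i=\bx^k+\bd^k+\bv^k=\bx^k+\sqrt2\rho\,\bu^k+O(\eta^2\rho).
\]
The first coordinates $x_1^l$ increase along the odd indices and along the even indices, and $x_1^{2j+1}<x_1^{2j}$. Hence $x_1^l\le x_1^k+\rho$ for $l\le k+2$. Since $\rho_{4^i+1}\ge R\rho$, we also have $x_1^l\ge x_1^{k+4}\ge x_1^k+R\rho/2$ for $l\ge k+3$. Thus the strip $x_1^k+\rho<x_1<x_1^k+2\rho$ contains no iterate, and the strips for different $i$ are disjoint. The strip contains the closed disk of radius $\rho/3$ around $\hat\bx^i$.

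Let $\psi\ge0$ be smooth and supported in the disk of radius $1/3$ around the origin, with $\psi(\bo)=1$. Define
\[
f(\bx)=F(\bx)+A_0\sum_{i\ge0}\rho_{4^i}^2\,\psi\!\left(\frac{\bx-\hat\bx^i}{\rho_{4^i}}\right).
\]
Since $\|\bg^k\|=O(\rho)$, we have $F(\hat\bx^i)-f_k=O(\rho^2)$. Hence there is a constant $A_0=O(1)$ for which $f(\hat\bx^i)>f_k$ for all $i$. The function $f$ is smooth, agrees with $F$ near the iterates, and satisfies $|f|=O(1)$ and $\|\nabla^2f\|=O(1)$. The full step violates (\ref{W1}) in iteration $k$.

In iteration $k+1$, the full step is $\bd^{k+1}+\bv^{k+1}=\sqrt2\,\bar\bv^i=O(\eta^2\rho)$, by (\ref{recursion}). Since $\|\bg^{k+1}\|=O(\rho)$, it changes $f$ by $O(\eta^2\rho^2)$. Condition (\ref{W1}) requires a decrease of at least $\sigma_1G_{k+1}\gtrsim\sigma_1\rho^2$. For small $\eta$, this full step is rejected as well.

Finally, every prescribed angle $\alpha_k$ satisfies (\ref{W1}), because $\sigma_1\alpha_k<2$, and it satisfies (\ref{W2}) by Lemma~\ref{data}(b). Backtracking therefore selects it. By Lemma~\ref{data}(a), Step 3 produces $\bz^k$ with $\gamma_k>0$, so Step 4 uses (\ref{recursion}). By induction on $k$, the algorithm generates exactly the constructed data. The last claim of the theorem is Lemma~\ref{data}(c).
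\end{proof}

\begin{corollary}\label{complexity}
Let $n\ge2$, $L\ge L_0$, $\epsilon>0$, and $\Delta\ge C_2\epsilon^2$. Let $N_\epsilon$ be the largest number of iterations that Algorithm~\ref{alg} can carry out on a problem satisfying Assumptions 1 and 2. Then
\[
\left\lfloor\exp\left(\frac{\Delta}{C_2\epsilon^2}-1\right)\right\rfloor\le N_\epsilon\le\exp\left(\frac{C_1\Delta}{\epsilon^2}\right).
\]
The same bounds hold for the backtracking version.
\end{corollary}
\begin{proof}
If $N$ iterations are carried out, then $\epsilon_N\ge\epsilon$, and (\ref{upperbound}) gives $\epsilon^2\ln(N+1)\le C_1\Delta$. For the lower bound, let $N$ be the left side. Apply Theorem~\ref{lower} with $b_k=\epsilon$ for $k<N$ and $b_k=0$ otherwise. Then $C_2S\le C_2\epsilon^2(1+\ln N)\le\Delta$. For $n>2$, let $f$ be independent of the additional variables.
\end{proof}

\begin{remark}
Local assumptions at the limit point, such as those of \cite{yang26}, do not improve the bound. In the first iteration $k$ of any epoch, $\|\bg^k\|=O(|\ell_k|)$. Take such a $k\ge N$, replace $\bg^{k+1}$ by $\bo$, and discard the later data. The Wolfe conditions and the interpolation estimates remain valid, and $f$ is now constant near $\bx^{k+1}$. Add $\frac12\|\bx-\bx^{k+1}\|^2$ times a cutoff function with small support, and add a nonnegative coercive function with bounded Hessian that vanishes on a large disk. After enlarging $L_0$ and $C_2$, the lower bound then holds for a function with bounded level sets on which the run ends at a local minimizer with Hessian $\I$.
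\end{remark}

\section{Implementation details}\label{implementation}

The implementation in \cite[Section 4]{yang26} adds three heuristics to Algorithm~\ref{alg}. We check that they leave the run of Theorem~\ref{lower} unchanged if it is constructed with $m=10^{-1}$, $M=10^9$, and a sufficiently small $S$.

First, if $(\by^k)^\T\bs^k>\|\bs^k\|^2$ and $\by^k$ violates the second inequality of (\ref{safe}), the default values $m=10^{-5}$ and $M=10^5$ are multiplied by $10$, at most four times, until the violation disappears. By Lemma~\ref{data}(a), it never disappears in our example. Every iteration therefore ends with $m=10^{-1}$ and $M=10^9$.

Second, a value of $\gamma_k$ above the smallest admissible one is used only if the gradient norm exceeds $100$. In our example $\|\bg^k\|^2\le2L_0C_2S$, so this does not happen when $S\le5000/(L_0C_2)$.

Third, $\bv^k$ is shortened if $\|\bv^k\|>10\|\bd^k\|$. In our example $\|\bv^k\|\le(4/\pi)\|\bd^k\|$, so this rule is inactive. Since shortening preserves (\ref{vbound}), the rule does not affect Theorem~\ref{upper} either. The example also meets the restriction $\alpha_k\le\|\bd^k\|/\|\bv^k\|$ of the arc-search Zoutendijk theorem \cite[Theorem 3.2]{yang26}.

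\section{Conclusions}\label{conclusions}

We have determined the worst-case rate of the arc-search BFGS algorithm with the recursive second direction and weak Wolfe steps with angles in $(0,\pi/2]$. On functions that are bounded below and have a Lipschitz gradient, the smallest gradient norms satisfy $\sum_N\epsilon_N^2/N<\infty$, and no faster decay can be guaranteed. For $L\ge L_0(M)$, the worst-case number of iterations is $\exp(\Theta(\epsilon^{-2}))$, compared with $O(\epsilon^{-2})$ for the line search on the same functions. The constants in the lower bound are large, and the result does not describe typical performance. We have not treated the finite-difference formula for the second direction, and our examples do not settle whether the lower bound persists for convex functions or under strong Wolfe conditions.

\begin{thebibliography}{99}

\bibitem{bn89} R. H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, SIAM J. Numer. Anal., 26 (1989), 727--739.

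\bibitem{cgt10} C. Cartis, N. I. M. Gould, and Ph. L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, SIAM J. Optim., 20 (2010), 2833--2852.

\bibitem{dai02} Y.-H. Dai, Convergence properties of the BFGS algorithm, SIAM J. Optim., 13 (2002), 693--701.

\bibitem{diao26} R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686, 2026.

\bibitem{djyz26} L. Ding, Q. Jin, J. Yang, and B. Zhou, On the complexity of the BFGS method for smooth convex optimization without strong convexity, arXiv:2608.16009, 2026.

\bibitem{dho24} Y. Diouane, M. L. Habiboullah, and D. Orban, Complexity of trust-region methods in the presence of unbounded Hessian approximations, arXiv:2408.06243, 2024.

\bibitem{hlp52} G. H. Hardy, J. E. Littlewood, and G. P\'olya, Inequalities, 2nd ed., Cambridge University Press, 1952.

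\bibitem{mascarenhas14} W. F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods, Math. Program., 147 (2014), 253--276.

\bibitem{powell76} M. J. D. Powell, Some global convergence properties of a variable metric algorithm for minimization without exact line searches, in Nonlinear Programming, SIAM-AMS Proceedings 9, 1976, 53--72.

\bibitem{powell84} M. J. D. Powell, On the global convergence of trust region algorithms for unconstrained minimization, Math. Program., 29 (1984), 297--303.

\bibitem{powell10} M. J. D. Powell, On the convergence of a wide range of trust region methods for unconstrained optimization, IMA J. Numer. Anal., 30 (2010), 289--301.

\bibitem{stein70} E. M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.

\bibitem{yang24} Y. Yang, A robust BFGS algorithm for unconstrained nonlinear optimization problems, arXiv:1212.5929.

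\bibitem{yang26} Y. Yang, An arc-search BFGS algorithm for unconstrained nonlinear optimization problems, arXiv:2606.01506, 2026.

\end{thebibliography}

\end{document}
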